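# A Quasi-Polynomial Structure Theorem for Functional Parent Divorcing in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parent divorcing summarizes the parents of a node in a Bayesian network by a tree of intermediate nodes. When treewidth must be preserved, the surrounding network dictates the shape of this tree. It is therefore important to know which probability tables can be divorced with small domains along *every* tree. Rosenkrantz, Marathe, Qiu and Ravi showed that symmetric tables can, because the intermediate nodes only need to count. We prove a structure theorem in the opposite direction. Suppose that a table with $n$ parents, each with at most $d$ values, can be divorced along every tree using deterministic intermediate nodes with at most $w$ values. Then it is represented exactly by a decision tree with $2^{\mathrm{polylog}(ndw)}$ leaves, on each of which it depends only on $O(\log w\cdot\log(nd))$ counts of parent values. In particular, this describes every Boolean function whose ordered binary decision diagrams have polynomial size in all variable orders. We also show that the decision tree is needed. With polylogarithmically many counts per leaf, it may require superpolynomially many leaves. Moreover, there are tables with $w=n+1$ for which every causal independence model, built on any commutative and associative operator, has $2^{n^{\Omega(1)}}$ states.

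## 1 Introduction and Motivation

A **Bayesian network** (BN) specifies a joint distribution by attaching a **conditional probability table** (CPT) to each node of a directed acyclic graph. A CPT has one row for each combination of parent values, so a node with many parents is manageable only if its CPT has structure. **Parent divorcing** [14] exploits such structure by summarizing groups of parents in intermediate nodes, which are arranged in a tree.

Rosenkrantz, Marathe, Qiu and Ravi [16] put this technique on a formal footing. Their algorithm uses **functional** (that is, deterministic) intermediate nodes to bring every indegree down to two, and it increases the treewidth by at most a constant factor. It merges parents in an order dictated by a tree decomposition of the network. Its cost thus depends on how well a CPT can be summarized along a tree that we do not get to choose.

They settle two extreme cases. In an $r$-symmetric CPT, the parents fall into $r$ classes, and only the number of parents in each class taking each value matters. For fixed $r$ and bounded parent domains, intermediate nodes of polynomial domain size suffice. At the other extreme, a CPT whose rows are all distinct needs exponential domains.

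Which other CPTs lie on the good side, and can a CPT get there by a mechanism unrelated to counting? On its face, divorceability gives little to work with. Each group of parents has its own small summary, and the summaries of different groups need not resemble one another. We show that they nevertheless force a single global description. Up to a quasi-polynomial loss, two familiar ingredients suffice: splitting into contexts, as in context-specific independence [2], and counting.

**Our contributions.** Call a CPT $w$-divorceable if it can be divorced along every tree with functional nodes having at most $w$ values (Definition 2.1). Let $n$ be the number of parents and let $d$ bound their domain sizes.

1. **A structure theorem.** Every $w$-divorceable CPT is represented exactly by a decision tree with $2^{O(\log^{12}w\,\log^6(nd))}$ leaves, on each of which the row is a function of $O(\log w\,\log(nd))$ counts (Theorem 3.2). No symmetry, positivity or algebraic structure is assumed.

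2. **Local and approximate versions.** The proof uses only summaries of polylogarithmically many parents at a time, and these may be approximate (Theorem 3.1). It follows that a large set of completely incompressible parents is the only obstruction to such a representation (Corollary 4.1). CPTs with *stochastic* summaries of polylogarithmic domain size have approximate representations of quasi-polynomial size (Corollary 4.2).

3. **Decision diagrams.** Suppose a Boolean function has polynomial-size ordered binary decision diagrams (OBDDs) in all variable orders. Then it is computed by polylogarithmically many adaptive counts, and by a depth-two circuit of quasi-polynomial size (Corollary 4.3).

4. **Lower bounds.** With polylogarithmically many counts per leaf, an $n$-divorceable CPT may need $n^{\Omega(\log n/\log\log n)}$ leaves (Theorem 5.2). Nor can the contexts be avoided by replacing addition with a better operator: some $(n+1)$-divorceable CPTs need $2^{n^{\Omega(1)}}$ states in every causal independence model (Theorem 5.4).

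The theorem is structural, and we have not optimized its exponents. It gives a necessary condition for divorceability. The converse holds on each leaf, but not for the whole tree (Section 2.4).

## 2 Preliminaries

### 2.1 Tables, Literals and Patterns

We consider a node $v$ with parents $1,\dots,n$, where $n\ge2$. Parent $i$ has a domain $D_i$ with at most $d$ elements, where $d\geq2$. An **input** is an element $x$ of $D_1\times\cdots\times D_n$. The CPT of $v$ is a function $f$ that assigns to each input a distribution $f(x)$ on the domain of $v$, called its **row**. Distances between rows are total variation distances. Any function from inputs to a finite set can be regarded as a deterministic CPT. Logarithms are to base 2, and throughout
$$\ell=\lceil\log(nd^2)\rceil .$$

A **literal** is a pair $(i,a)$ with $a\in D_i$. It is **true** in $x$ if $x_i=a$. A **pattern** on a set $U$ of parents consists of one literal for each member of $U$. Two patterns $\alpha,\alpha'$ on $U$ are **$\varepsilon$-interchangeable** if the rows $f(\alpha,z)$ and $f(\alpha',z)$ are within distance $\varepsilon$ for every pattern $z$ on the other parents. For $\varepsilon=0$ we say **interchangeable**; this is an equivalence relation.

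### 2.2 Divorceable Tables

A **divorce tree** is a binary tree whose root is $v$ and whose leaves are the $n$ parents, with edges directed toward the root. Its other nodes are the intermediate nodes.

**Definition 2.1.** *Let $w\ge2$. The CPT $f$ is **$w$-divorceable** if, for every divorce tree, the intermediate nodes can be given functional CPTs with at most $w$ values each, and $v$ can be given a new CPT, so that every input $x$ produces the distribution $f(x)$ at $v$.*

The algorithm of [16] builds a divorce tree at each node with more than two parents. If all CPTs are $w$-divorceable, its new nodes therefore need at most $w$ values, whatever the network.

**Lemma 2.2.** *A CPT is $w$-divorceable if and only if, for every set $U$ with $2\le|U|\le n-1$, the patterns on $U$ fall into at most $w$ interchangeability classes.*

**Proof:** Given $U$, take a divorce tree with an intermediate node whose leaves are exactly $U$. Patterns that give this node the same value are interchangeable.

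Conversely, let the intermediate node with leaf set $U$ hold the class of the pattern on $U$. Suppose it merges $U_1$ and $U_2$. Replacing the pattern on $U_1$ by an interchangeable one, and then doing the same on $U_2$, does not change the class on $U$. So the node is functional. For the same reason, $f(x)$ is determined by the two values passed to $v$. ■

### 2.3 Related Work

Inference with $r$-symmetric CPTs was studied in [17], and its treatment by divorcing is from [16]. Tree-structured CPTs were studied by Boutilier et al. [2]. Causal independence [10, 21] combines separate contributions of the parents by one commutative and associative operator.

For Boolean functions, polynomial divorceability amounts to having polynomial-size OBDDs in every variable order. Wegener [20, Section 5.3] calls such functions *nice*. De Colnet, Szeider and Zhang [4] give compilation algorithms for the constant-width case, and they describe the symmetric functions among these by commutative automata. We know of no earlier structural description of general nice functions.

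The closest structure theorems come from streaming. Feldman et al. [7] show that deterministic streaming summaries of order-invariant functions can be merged along any tree, by an argument like that of Lemma 2.2. Their merge operation need not be associative. Ganguly [8], Li, Nguyen and Woodruff [13], Hosseini, Lovett and Yaroslavtsev [11], and Kallaugher and Price [12] convert streaming algorithms into linear sketches. Those conversions require deletions or modular updates, so that the difference of two colliding inputs can be added to any input. Here a collision is usable only in inputs that contain one of the two patterns, and the corresponding conclusion is false (Section 5).

Our proof borrows three ideas. Setting aside a small structure that later absorbs many changes comes from the absorbing method [15]. Reordering changes by the Steinitz lemma is familiar from integer programming [6]. Trees made of a few nested decision lists go back to Ehrenfeucht and Haussler [5]. We use the following form of the Steinitz lemma.

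**Lemma 2.3** (Grinberg and Sevast'yanov [9]). *For any norm on $\mathbb R^p$, a finite family of vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $p$.*

### 2.4 Counting Trees

A **count** is a function that, for some fixed set of literals, returns the number of them that are true in $x$. Its values lie in $\{0,\dots,n\}$.

**Definition 2.4.** *A **counting tree** is a binary decision tree with tests of the form "$x_i=a$?". Each leaf carries a list of counts and a table that maps their values to a row. The tree **represents $f$ with error $\delta$** if the row it returns on each input $x$ is within distance $\delta$ of $f(x)$.*

The inputs reaching a leaf form a product set $A_1\times\cdots\times A_n$, the **context** of the leaf. We discard leaves with empty contexts. An $r$-symmetric CPT with Boolean parents is a counting tree with one leaf and $r$ counts on disjoint sets of parents.

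A leaf with $q\geq1$ counts is $(n+1)^q$-divorceable, since intermediate nodes can hold partial counts. A whole counting tree need not be divorceable with small domains. For example, the multiplexer has a small decision tree, but no two patterns on its data bits are interchangeable.

Our trees are built from one operation. To **scan** a set of literals is to test them in a fixed order until one is true or none is left. A scan has at most $nd+1\le2^\ell$ outcomes. So a deterministic procedure that makes at most $L$ scans unfolds into a decision tree with at most $2^{L\ell}$ leaves.

## 3 From Divorceable Tables to Counting Trees

A **switch** $e$ is a pair of distinct literals of the same parent. We name them $e^0$ and $e^1$ in an arbitrary fixed way. Given $j$ switches of distinct parents, their **cube** is the set of $2^j$ patterns that take one literal from each switch. We identify the cube with $\{0,1\}^j$ and call $j$ its dimension.

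The idea of the proof is as follows. When small cubes have few classes, flipping a typical switch can be compensated by flipping some switches in a short list $B$. The list has little room, so we attach to each of its members a *register* that can store several flips. By the Steinitz lemma, small registers accommodate any number of flips whose effects on $B$ cancel, and cancellation can be checked by counts. The list and registers have to be present in the actual input. If a search for them fails, we learn that many literals are false, which is also progress.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer and let $\varepsilon\ge0$. Suppose that every cube of dimension at most $Ck^5\ell^2$ can be partitioned into at most $2^k$ classes of pairwise $\varepsilon$-interchangeable patterns. Then $f$ is represented with error $35kn\varepsilon$ by a counting tree that makes $O(k^{12}\ell^5)$ scans on each input and has at most $32k\ell$ counts per leaf.*

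**Proof:** Write $\alpha\sim\alpha'$ when $\alpha$ and $\alpha'$ are $\varepsilon$-interchangeable. This relation is symmetric, and we will not use transitivity. Set
$$s=16k,\qquad c=3s\ell,\qquad u=512\,ks^2c^2,\qquad m=s(u+1).$$
Choose $C$ so that $u+1\le Ck^5\ell^2$. The hypothesis then applies to cubes of dimensions $s+1$ and $u+1$. Note that $m=O(k^6\ell^2)$.

Let $b$ be a switch, and let $\sigma$ be a pattern that does not involve the parent of $b$. We call $\sigma$ a **register for $b$** if there are patterns $\sigma_{-c},\dots,\sigma_c$ on the same parents as $\sigma$, not necessarily distinct, such that $\sigma_0=\sigma$ and
$$(\sigma_t,b^1)\sim(\sigma_{t+1},b^0)\qquad\text{for }-c\le t<c. \tag{1}$$

Let $B$ be a list of $s$ switches. A switch $e$ is **exchangeable with $B$** if these $s+1$ switches belong to distinct parents and $(\alpha,e^1)\sim(\alpha',e^0)$ for some $\alpha,\alpha'$ in the cube of $B$.

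Let $F$ be a nonempty set of switches. It is **spread** if no parent owns more than $|F|/(8m^2)$ of them. Put $\Omega=F\times\{0,1\}$, and associate the literal $e^z$ with the element $(e,z)$. A **kit** is a tuple in $\Omega^m$, read as $s$ blocks of length $u+1$. Its **base** is the list $B=(b_1,\dots,b_s)$, where $b_j$ is the switch of the first element of block $j$. The kit is **good** if

- (a) its $m$ switches belong to distinct parents;
- (b) for each $j$, the last $u$ literals of block $j$ form a register for $b_j$;
- (c) at least half of the switches in $F$ are exchangeable with $B$.

**Claim 3.1:** If $F$ is spread, then at least half of all kits are good.

**Proof of Claim 3.1:** Choose a kit uniformly at random. Two independent uniform switches of $F$ share a parent with probability at most $1/(8m^2)$. Hence, among at most $m$ such switches, some two share a parent with probability at most $1/16$. In particular, (a) fails with probability at most $1/16$.

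For (b), fix $u+1$ switches of distinct parents, and partition their cube as in the hypothesis. Let $X$ be uniform on the cube, and let $Y$ be its class. Let $\delta_j$ be the total variation distance between the distributions of $Y$ given $X_j=0$ and given $X_j=1$. Each of these is at distance $\delta_j/2$ from the distribution of $Y$. Pinsker's inequality [3] says that relative entropy is at least twice the squared total variation distance, so $I(X_j;Y)\ge\delta_j^2/2$. Since the $X_j$ are independent,
$$\sum_j\delta_j^2\le2\sum_jI(X_j;Y)\le2I(X;Y)\le2k .$$
The average of the $\delta_j$ is therefore at most $\sqrt{2k/(u+1)}\le1/(16sc)$.

Let $b$ be the $j$th switch. Within each class, match as many patterns containing $b^1$ as possible to patterns containing $b^0$. This leaves a fraction $\delta_j$ of each side unmatched. Completing the matching arbitrarily gives a permutation $\pi$ of the cube of the other $u$ switches such that $(\sigma,b^1)\sim(\pi\sigma,b^0)$ for all but at most a fraction $\delta_j$ of the patterns $\sigma$.

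For uniform $\sigma$, each $\sigma_t=\pi^t\sigma$ is uniform. By a union bound over the $2c$ conditions in (1), $\sigma$ fails to be a register for $b$ with probability at most $2c\delta_j$. The average of this bound over $j$ is at most $1/(8s)$.

The elements of a block are independent and identically distributed, so its first position is no different from any other. Thus the probability that a given block has distinct parents but violates (b) is at most $1/(8s)$. So the probability that (a) holds and (b) fails is at most $1/8$.

For (c), fix $s+1$ switches of distinct parents, and partition their cube as in the hypothesis. If one of them is not exchangeable with the other $s$, then its coordinate is constant on every class. There are at most $2^k$ classes, so at most $k$ coordinates have this property. Now let $e$ be a further independent uniform switch of $F$. By symmetry, $e$ fails to be exchangeable with $B$ with probability at most $k/(s+1)+1/16\le1/8$. By Markov's inequality, (c) fails with probability at most $1/4$.

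The three failure probabilities add up to less than $1/2$. □

**Claim 3.2:** If $F$ is spread, there is a deterministic search that makes at most $m$ scans and ends in one of two ways. Either it finds a good kit whose literals are all true, or it finds at least $|F|/(4m)$ switches of $F$ that each contain a false literal.

**Proof of Claim 3.2:** The *density* of a prefix of a kit is the fraction of its completions that are good. We maintain a prefix of length $j$ whose literals are true and whose density is at least $\frac12-\frac{j}{4m}$. By Claim 3.1, the empty prefix qualifies.

Let $\Omega'$ consist of the elements of $\Omega$ that extend the current prefix to one of density at least $\frac12-\frac{j+1}{4m}$. The density of a prefix is the average density of its extensions, so
$$\frac12-\frac j{4m}\le\frac{|\Omega'|}{|\Omega|}+\frac12-\frac{j+1}{4m}.$$
Hence $|\Omega'|\ge|F|/(2m)$. Scan the literals of the elements of $\Omega'$. If none is true, then at least $|\Omega'|/2\ge|F|/(4m)$ switches contain a false literal, and we stop. Otherwise, append an element of $\Omega'$ whose literal was found true. After $m$ extensions we have a kit of positive density, that is, a good kit. □

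We can now describe the procedure that defines the tree. Initially $F$ is the set of all switches. While $F$ is nonempty, it carries out a phase of one of three types, breaking ties by a fixed rule.

1. Suppose $F$ is not spread. Choose a parent that owns more than $|F|/(8m^2)$ switches of $F$. Scan its literals to learn its value, and remove its switches from $F$.
2. Suppose $F$ is spread and the search of Claim 3.2 finds switches with false literals. Remove these switches from $F$.
3. Suppose $F$ is spread and the search finds a good kit. Remove from $F$ every switch that is exchangeable with its base. Also remove all switches of the $m$ parents in the kit.

**Claim 3.3:** On every input there are at most $\ell$ phases of type 3 and at most $13m^2\ell$ scans.

**Proof of Claim 3.3:** Initially $|F|\le2^{\ell-1}$, and $|F|\ge1$ at the start of each phase. A phase of type 3 at least halves $F$, so there are at most $\ell$ of these.

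If each of $P$ phases removes at least a fraction $\gamma$ of $F$, then $1\le2^{\ell-1}(1-\gamma)^{P-1}\le2^{\ell-1-\gamma(P-1)}$, so $P\le\ell/\gamma$. There are thus at most $8m^2\ell$ phases of type 1 and at most $4m\ell$ of type 2. The number of scans is at most $8m^2\ell+m(4m\ell+\ell)\le13m^2\ell$. □

It remains to define the counts. Fix a leaf, with context $A_1\times\cdots\times A_n$, and consider the kits found on the way to it. Different kits use disjoint sets of parents, because the parents of a kit lose all their switches. The literals of these kits are true throughout the context. Let $\mathcal B$ be the set of all switches in their bases. Then $|\mathcal B|\le\min(s\ell,n)$, and each $b\in\mathcal B$ has its own register.

Choose a value $h_i\in A_i$ for each $i$, and let $a\in A_i\setminus\{h_i\}$. The switch $\{(i,a),(i,h_i)\}$ was removed from $F$ at some point. Neither of its literals was found false, and the value of parent $i$ was not determined. So parent $i$ lies in no kit, and the switch was removed because it is exchangeable with the base $B$ of some kit. Fix $\alpha,\alpha'\in\{0,1\}^B$ with
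$$(\alpha,(i,a))\sim(\alpha',(i,h_i)). \tag{2}$$
Let $\varphi(i,a)\in\{-1,0,1\}^{\mathcal B}$ be $\alpha'-\alpha$, padded with zeros, and let $\varphi(i,h_i)=0$. For $x$ in the context, put
$$\Phi(x)=\sum_{i=1}^n\varphi(i,x_i).$$
Each coordinate of $\Phi$ is a difference of two counts. These are the counts of the leaf. There are at most $2s\ell=32k\ell$ of them.

**Claim 3.4:** If $x$ and $y$ lie in the context and $\Phi(x)=\Phi(y)$, then $f(x)$ and $f(y)$ are within distance $35kn\varepsilon$.

**Proof of Claim 3.4:** We transform $x$ into $y$ by *moves*. A move applies an instance of (1) or (2) in either direction, so it changes the row by at most $\varepsilon$. The intermediate inputs may leave the context; the definition of $\sim$ allows this.

At every stage and for each $b\in\mathcal B$, the current input contains a literal $b^{z_b}$ of $b$ and a pattern $\sigma_{t_b}$ from the sequence belonging to its register. We keep track of the indices $z_b$ and $t_b$, and we call $\lambda=t+z\in\mathbb Z^{\mathcal B}$ the *load*. Initially $t=0$, so the initial load $\lambda^0$ lies in $\{0,1\}^{\mathcal B}$.

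A move of type (1) flips $z_b$ and preserves the load. It is available whenever both $\lambda_b$ and $\lambda_b-1$ lie in $[-c,c]$. Since $c\geq 2s\ell+2$, all such moves are available as long as
$$\|\lambda-\lambda^0\|_\infty\le2s\ell+1. \tag{3}$$

Suppose (3) holds. To change parent $i$ from $a$ to $h_i$, first use at most $s$ moves of type (1) to set the relevant base to $\alpha$, and then apply (2). This adds $\varphi(i,a)$ to the load. To change parent $i$ from $h_i$ to $a$, set the base to $\alpha'$ and apply (2) backward. This subtracts $\varphi(i,a)$. So changing parent $i$ from $x_i$ to $y_i$ by way of $h_i$ takes at most $2(s+1)$ moves, and it adds
$$\Delta_i=\varphi(i,x_i)-\varphi(i,y_i)$$
to the load.

The vectors $\Delta_i$ with $x_i\ne y_i$ satisfy $\|\Delta_i\|_\infty\le2$, and their sum is $\Phi(x)-\Phi(y)=0$. By Lemma 2.3 they can be ordered so that every partial sum has norm at most $2s\ell$. Process the parents in that order. Halfway through the change of one parent, $\lambda-\lambda^0$ differs from a partial sum by at most 1 in each coordinate. So (3) holds throughout.

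At the end, the load is $\lambda^0$ again. At most $|\mathcal B|\le n$ further moves of type (1) restore $z=\lambda^0$, which forces $t=0$. Every parent in a kit now has its original value, so the current input is $y$. We have used at most $2(s+1)n+n\le35kn$ moves. □

For each vector of count values attained in the context, let the leaf return $f(y)$ for one input $y$ of the context that attains it. The theorem now follows from Claims 3.3 and 3.4. ■

Our main result is the exact case.

**Theorem 3.2.** *Every $w$-divorceable CPT with $n$ parents, each having at most $d$ values, is represented exactly by a counting tree with*
$$2^{O(\log^{12}w\,\cdot\,\log^6(nd))}$$
*leaves and $O(\log w\cdot\log(nd))$ counts per leaf.*

**Proof:** By Lemma 2.2, a cube of dimension between 2 and $n-1$ has at most $w$ interchangeability classes. A cube of dimension 1 has at most $2\le w$. A cube of dimension $n$ has at most twice as many as the cube of its first $n-1$ switches. Apply Theorem 3.1 with $\varepsilon=0$ and $k=\lceil\log w\rceil+1$. ■

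## 4 Consequences of the Structure Theorem

Call a cube **incompressible** if no two of its patterns are interchangeable. The CPT behind the exponential lower bound of [16, Theorem 6.1] is an incompressible cube. Our first corollary shows that the mere absence of a large incompressible cube forces global structure.

**Corollary 4.1.** *If $f$ has no incompressible cube of dimension $p\geq 1$, then $f$ is represented exactly by a counting tree with $2^{O(k^{12}\ell^6)}$ leaves and $O(k\ell)$ counts per leaf, where $k=O(p\log(2p\ell))$.*

**Proof:** In a cube of dimension $j$, take the lexicographically least member of each interchangeability class. On any $p$ of the $j$ switches there are interchangeable patterns $\alpha<\alpha'$. No least member contains $\alpha'$, since substituting $\alpha$ would give a smaller member of the same class. So the least members shatter no set of $p$ coordinates. By the Sauer–Shelah lemma [18, 19], their number is at most $\sum_{i<p}\binom ji\le(j+1)^p$.

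Take $k=C'p\lceil\log(2p\ell)\rceil$ for a sufficiently large integer constant $C'$. Then $(Ck^5\ell^2+1)^p\le2^k$, and Theorem 3.1 applies. ■

The usual divorcing of a noisy-OR uses stochastic intermediate nodes. Say that $f$ has **stochastic summaries with $\rho$ values** if, for every set $U$ of parents, we can write
$$f(\alpha,z)=\sum_{h=1}^{\rho}P_U(h\mid\alpha)\,Q_U(h,z).$$
Here $\alpha$ is the pattern on $U$, $z$ is the pattern on the other parents, $P_U(\cdot\mid\alpha)$ is a distribution, and $Q_U(h,z)$ is a row.

**Corollary 4.2.** *Let $0<\delta<1$. If $f$ has stochastic summaries with $\rho$ values, then $f$ is represented with error $\delta$ by a counting tree with $2^{O(k^{12}\ell^6)}$ leaves and $O(k\ell)$ counts per leaf, where $k=O(\rho\log(\rho n/\delta))$.*

**Proof:** Take $k=C'\rho\lceil\log(\rho n/\delta)\rceil$ and $\varepsilon=\delta/(35kn)$. Classify the patterns $\alpha$ on $U$ by the $\rho$ integers $\lfloor\rho P_U(h\mid\alpha)/\varepsilon\rfloor$. Patterns in one class are $\varepsilon$-interchangeable. There are at most $(1+\rho/\varepsilon)^\rho$ classes, which is at most $2^k$ for a sufficiently large integer constant $C'$. Apply Theorem 3.1. ■

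The last corollary concerns Boolean functions. An **exact threshold gate** tests one linear equation in its inputs.

**Corollary 4.3.** *Suppose $g:\{0,1\}^n\to\{0,1\}$ has an OBDD with at most $w\geq2$ nodes, including sinks, in every variable order. Then:*

1. *$g(x)$ can be determined by $O(\log^{12}w\,\log^6n)$ adaptively chosen counts.*
2. *$g$ is an OR of $2^{O(\log^{12}w\,\log^6n)}$ mutually exclusive exact threshold gates, whose weights are integers of absolute value $2^{O(\log w\,\log^2n)}$.*

**Proof:** Take an order that starts with a given set $U$. Patterns on $U$ that lead to the same OBDD node are interchangeable. So $g$ is $w$-divorceable, and we may use the tree of Theorem 3.2. Let $q$ bound its number of counts per leaf.

For Part 1, the outcome of a scan can be found by binary search, using $O(\log n)$ counts over prefixes of its list. At the leaf, evaluate its counts.

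For Part 2, fix a leaf and values of its counts for which $g=1$. Membership in the context is one more equation on a count: none of the excluded literals is true. Every count is an affine function of $x$ with values in $\{0,\dots,n\}$. Treating the counts as digits in base $n+1$ combines these at most $q+1$ equations into one. Each leaf contributes at most $(n+1)^q$ gates. ■

By comparison, constant-width OBDDs in a *single* order already compute $\mathrm{NC}^1$-complete functions [1].

## 5 Lower Bound Results

Counting trees extend $r$-symmetric CPTs in two ways: the counts may overlap, and they may depend on a context. We show that both extensions are needed. All parents in this section are Boolean. A context then fixes some parents and leaves the others free.

### 5.1 Lower Bounds on the Number of Contexts

**Observation 5.1.** *The CPT $f(x)=\sum_i i\,x_i$ is $n^2$-divorceable, but every decision tree for it with $r$-symmetric leaves has at least $2^{n-r}$ leaves.*

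**Proof:** Partial sums serve as summaries. No two free parents are symmetric in any context, so each leaf has at most $r$ free parents. ■

Next, the number of leaves in Theorem 3.2 cannot be made polynomial.

**Theorem 5.2.** *For every constant $\kappa\ge1$ and infinitely many $n$, there is an $n$-divorceable CPT with $n$ Boolean parents such that every counting tree representing it exactly, with at most $(\log n)^\kappa$ counts per leaf, has $n^{\Omega(\log n/\log\log n)}$ leaves.*

**Proof:** For large $N$, let $H=\lceil(\log N)^{\kappa+1}\rceil$ and $t=\lfloor\log N/\log(H+1)\rfloor$. Take $t$ groups of parents. Each group has levels $1,\dots,H$, and each level has $N$ parents, so $n=tHN$. Let $f(x)$ record, for each group, the highest level containing a 1, or 0 if there is none. The same record summarizes any set of parents, and it has at most $(H+1)^t\le n$ values. So $f$ is $n$-divorceable.

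Consider a leaf with $q\le(\log n)^\kappa$ counts. For large $N$ we have $(H+1)^q<2^H$. We claim that in every group, the context either fixes some parent to 1 or fixes a whole level to 0.

If this fails for some group, choose one free parent at each of its levels, and set all other free parents to 0. As the chosen parents vary, each count takes at most $H+1$ values. So there are two different sets $T,T'$ of chosen parents such that setting exactly $T$, or exactly $T'$, to 1 gives the same counts. Counts are affine, so $T\setminus T'$ and $T'\setminus T$ also give the same counts. These two sets are disjoint and not both empty, so their highest levels differ. This contradiction proves the claim.

Now set each parent to 1 independently with probability $\beta=(\ln N)/N$. A given level is all 0 with probability $(1-\beta)^N\le1/N\le\beta$. By the claim, every context has probability at most $\beta^t$. Hence there are at least $(N/\ln N)^t=n^{\Omega(\log n/\log\log n)}$ leaves. ■

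### 5.2 A Lower Bound for Causal Independence

The CPT of Theorem 5.2 is simple if contributions are combined by coordinatewise maximum instead of addition. One might hope that every divorceable CPT is simple for a suitable operator. We use the structure theorem itself to show that this is false.

**Definition 5.3.** *A **causal independence model with $W$ states** consists of a set $M$ of $W$ elements with a commutative and associative product. Each parent independently contributes a random element of $M$, whose distribution depends on the parent and its value. The distribution of $v$ given the contributions depends only on their product.*

**Theorem 5.4.** *For every sufficiently large perfect cube $n$, there is a deterministic $(n+1)$-divorceable CPT $f:\{0,1\}^n\to\{0,1\}$ such that every causal independence model for $f$ has at least $2^{n^{1/37}}$ states.*

**Proof:** Let $n=t^3$. Let $Q$ be the largest integer with $(6t+3)^Q<2^t/t$, so that $Q=\Theta(t/\log t)$. Call a set $\Pi\subseteq\{0,1\}^t$ *simple* if membership of $\pi$ in $\Pi$ is determined by $A\pi$, for some matrix $A\in\{-1,0,1\}^{Q\times t}$. A simple set with $t$ elements is specified by $A$ and $t$ vectors in $\{-t,\dots,t\}^Q$. So the number of such sets is at most
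$$3^{Qt}(2t+1)^{Qt}<(2^t/t)^t\le\binom{2^t}{t}.$$
Fix a set $\Pi$ with $t$ elements that is not simple.

Divide the parents into $t$ groups, and divide each group into $t$ cells of $t$ parents. For a cell $K$ and $\pi\in\{0,1\}^t$, let $x^{K,\pi}$ be the input that equals $\pi$ on $K$, equals 1 on the rest of the group of $K$, and equals 0 elsewhere. Let $f$ be 1 exactly on the inputs $x^{K,\pi}$ with $\pi\in\Pi$.

If $x^{K,\pi}=x^{K',\pi'}$ with $K\ne K'$, then $\pi$ and $\pi'$ are both all ones. So for every cell $K$, we have $f(x^{K,\pi})=1$ if and only if $\pi\in\Pi$. At most $n$ inputs have $f=1$. On any set of parents, all patterns that extend to none of these inputs are interchangeable. By Lemma 2.2, $f$ is $(n+1)$-divorceable.

Consider a causal independence model for $f$ with $W$ states. For each literal, fix a contribution that has positive probability. Adjoin an identity to $M$, and let $g(T)$ be the product of the fixed contributions of a set $T$ of literals. Since $f$ is deterministic, $f(x)$ is determined by the value of $g$ on the set of literals true in $x$. Put $k=\log(W+1)$.

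Let $L$ be any set of at least 2 and at most $n$ literals. View $T\mapsto g(T)$, for $T\subseteq L$, as a deterministic CPT with one Boolean parent for each member of $L$. It is $(W+1)$-divorceable, since partial products serve as summaries. By Theorem 3.2, it has a counting tree with at most $2^p$ leaves and at most $q$ counts per leaf, where
$$p=O(k^{12}\log^6n),\qquad q=O(k\log n).$$
The largest context of this tree fixes a set $Z\subseteq L$ of at most $p$ coordinates. Let $Z^+\subseteq Z$ consist of those fixed to 1. Then
$$\text{for }T\subseteq L\setminus Z,\text{ the product }g(Z^+)\,g(T)\text{ is determined by }q\text{ counts of the indicator vector of }T. \tag{4}$$

Suppose that $p<t$. First apply (4) to the set $L_0$ of all literals $(i,0)$, obtaining $Z_0$ and $Z_0^+$. Some group contains no parent occurring in $Z_0$. Next apply (4) to the set $L_1$ of literals $(i,1)$ with $i$ in that group, obtaining $Z_1$ and $Z_1^+$. Some cell $K$ of the group contains no parent occurring in $Z_1$.

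For every $\pi$, all literals of $Z_0^+$ and $Z_1^+$ are true in $x^{K,\pi}$. Let $T_0(\pi)\subseteq L_0\setminus Z_0$ and $T_1(\pi)\subseteq L_1\setminus Z_1$ be the true literals on $K$ with values 0 and 1, respectively. The product over all true literals is
$$\bigl(g(Z_0^+)\,g(T_0(\pi))\bigr)\cdot\bigl(g(Z_1^+)\,g(T_1(\pi))\bigr)\cdot g(R),$$
where the set $R$ does not depend on $\pi$.

By (4), membership of $\pi$ in $\Pi$ is therefore determined by $2q$ counts. Each is a constant plus a linear form in $\pi$ with coefficients in $\{-1,0,1\}$. Since $\Pi$ is not simple, $2q>Q$.

Thus $p\ge t$ or $2q>Q$. In either case $k=\Omega(n^{1/36}/\sqrt{\log n})$, which gives $W\ge2^{n^{1/37}}$ for large $n$. ■

## 6 Directions for Future Work

Three questions remain open. First, for polynomial $w$ and $d$, the logarithm of the worst-case number of leaves lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^{18}n)$, and the true order is unknown. Second, the bound in Corollary 4.2 is quasi-polynomial only when the stochastic summaries have polylogarithmically many values. We do not know whether counting trees can approximate CPTs whose stochastic summaries have polynomially many values. Third, a natural restriction on the contexts that excludes the multiplexer, but admits the trees built in Section 3, might turn Theorem 3.2 into a necessary and sufficient condition.

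## References

[1] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Computer and System Sciences*, 38(1):150–164, 1989.

[2] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, pages 115–123, 1996.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[4] A. de Colnet, S. Szeider, and T. Zhang. Compilation and fast model counting beyond CNF. In *Proc. IJCAI*, 2024. arXiv:2502.00434.

[5] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[6] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 16(1), 2020.

[7] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms*, 6(4), 2010.

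[8] S. Ganguly. Lower bounds on frequency estimation of data streams. In *Proc. CSR*, 2008.

[9] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14:125–126, 1980.

[10] D. Heckerman and J. S. Breese. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Trans. Systems, Man, and Cybernetics A*, 26(6):826–831, 1996.

[11] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *Proc. CCC*, 2019.

[12] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *Proc. STOC*, 2020. arXiv:1905.02358.

[13] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, 2014.

[14] K. G. Olesen, U. Kjaerulff, F. Jensen, F. V. Jensen, B. Falck, S. Andreassen, and S. K. Andersen. A MUNIN network for the median nerve: A case study on loops. *Applied Artificial Intelligence*, 3(2–3):385–403, 1989.

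[15] V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15:229–251, 2006.

[16] D. J. Rosenkrantz, M. V. Marathe, Z. Qiu, and S. S. Ravi. Theoretical foundations for parent divorcing transformations in Bayesian networks.

[17] D. J. Rosenkrantz, M. V. Marathe, S. S. Ravi, and A. K. Vullikanti. Bayesian inference in treewidth-bounded graphical models without indegree constraints. In *Proc. UAI*, pages 702–711, 2014.

[18] N. Sauer. On the density of families of sets. *J. Combinatorial Theory, Series A*, 13:145–147, 1972.

[19] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Mathematics*, 41:247–261, 1972.

[20] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM, 2000.

[21] N. L. Zhang and D. Poole. Exploiting causal independence in Bayesian network inference. *J. Artificial Intelligence Research*, 5:301–328, 1996.
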